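# Sifted Gromov Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solvers for the Gromov Wasserstein (GW) problem look for a stationary transport plan. For two distributions with $N$ points and an arbitrary bounded loss, the convergence theorem of Sampled Gromov Wasserstein guarantees a relative stationarity gap $\delta$ after $O(N^4/\delta^4)$ evaluations of the loss. We determine the optimal cost of this task for large $N$: it is $\Theta(N^2/\delta^2)$, with no logarithmic factor. Our algorithm, *Sifted Gromov Wasserstein*, first locates a stationary plan implicitly, then finds a sparse support for it by running short random walks. The matching lower bound holds for every randomized algorithm, and methods that form whole sampled cost matrices must lose a further factor $\log N$. For Lipschitz losses, a variant runs in time $N^{2-\tilde\Omega(\delta^{1/3})}$ on arbitrary metric spaces, which is sublinear in the size of the input.

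**Keywords** Optimal transport · Gromov Wasserstein · Convergence guarantees · Lower bounds

## 1 Introduction

Optimal Transport (OT) compares two distributions through the cheapest way of moving one onto the other. It needs a cost between points of the two supports, which is often unavailable for graphs or shapes. The Gromov Wasserstein (GW) problem (Mémoli, 2011; Peyré et al., 2016) removes this requirement by comparing, through a loss function, the distances measured inside each space. The result is a non-convex quadratic program with $N^4$ coefficients, for which the usual goal is a stationary point.

Kerdoncuff et al. (2021) observed that the gradient of this program is an expectation of $N\times N$ matrices. Their algorithm, SaGroW, samples $M$ of these matrices at each of $S$ iterations. For uniform weights, a loss with values in $[0,B]$ and an entropic parameter $\epsilon$, their main theorem bounds the stationarity gap $G$ of a random iterate:

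$$\mathbb E\,G(\overline T)\le\sqrt{\frac{2B(\mathcal E(T_0)-\mathcal E(T^*))N}{S}}+B\sqrt{\frac{2N}{M}}+\epsilon\log N.\tag{1}$$

Here $\mathcal E$ is the GW objective and $T^*$ is a minimizer. Reaching a gap $\delta B$ through (1) costs $O(N^4/\delta^4)$ evaluations of the loss.

In this paper, we reduce this cost to $O(N^2/\delta^2)$, for the same losses and for arbitrary weights, and we prove that this is optimal up to an absolute constant. The whole optimization thus costs, up to a constant, as much as averaging $1/\delta^2$ sampled matrices once. For Lipschitz losses, including the absolute and square losses, we go below $N^2$.

These are results for large $N$. The running times contain a term which is subquadratic for each fixed $\delta$, but which becomes negligible only at sizes far beyond practice. We make no empirical claim.

Section 2 fixes the notation and Sect. 3 discusses earlier work. Section 4 presents the algorithm and the three theorems, whose complete proofs are in Appendix A.

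## 2 Background on GW

*Optimal Transport.* Let $a,b$ be probability vectors of length $N$. Zero weights are allowed, which covers supports of different sizes. We call the elements $e=(i,k)$ of $\Omega=\{1,\dots,N\}^2$ *cells*. Let $\Pi$ be the set of distributions on $\Omega$ with marginals $a$ and $b$. For $c\in\mathbb R^\Omega$, define

$$\mathrm{OT}(c)=\min_{V\in\Pi}\langle c,V\rangle,\qquad \|c\|_\Pi=\max_{V\in\Pi}|\langle c,V\rangle|\le\|c\|_\infty .$$

The total variation distance is $d(P,Q)=\frac12\|P-Q\|_1$.

*Gromov Wasserstein.* Let $C^{\mathcal X},C^{\mathcal Y}$ be symmetric $N\times N$ cost matrices and let $\mathcal L$ be a loss. For cells $e=(i,k)$ and $f=(j,l)$, set

$$L_{ef}=\mathcal L(C^{\mathcal X}_{ij},C^{\mathcal Y}_{kl})\in[0,B].$$

We view $L$ as a symmetric matrix indexed by cells. Its column $L_{\cdot f}$ is the *sampled matrix* that SaGroW associates with $f$. The objective and the gap of $T\in\Pi$ are

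$$\mathcal E(T)=\langle LT,T\rangle,\qquad G(T)=\langle LT,T\rangle-\mathrm{OT}(LT).$$

A plan is stationary exactly when its gap is zero.

*Cost model.* Reading an entry of a cost matrix, evaluating $\mathcal L$, drawing a random number and performing an elementary real operation each take unit time. Constants in $O_\delta(\cdot)$ may depend on $\delta$. "With high probability" (w.h.p.) means with probability $1-O_\delta(N^{-\beta})$ for some $\beta=\beta(\delta)>0$.

## 3 Approaches to reach a stationary plan

*Sampled Gromov Wasserstein.* SaGroW is a stochastic Frank-Wolfe method, and (1) adapts the Euclidean analysis of Reddi et al. (2016). We keep its central idea, which is to estimate $LT$ by sampling cells from $T$.

*Variance-reduced Frank-Wolfe.* Variance reduction lowers the number of stochastic gradients from $\delta^{-4}$ to $\delta^{-3}$ (Yurtsever et al., 2019; Zhang et al., 2020). Analyses in the $\ell_1$ norm make the dependence on the dimension logarithmic (Asi et al., 2021; Erez et al., 2024). Together, these techniques point to a cost of $N^2\delta^{-3}\operatorname{polylog}N$ for GW. We have not seen this bound written down, but we take it, rather than (1), as the benchmark to beat.

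*Full-gradient and sparsified solvers.* Convergent methods for entropic GW are known for Euclidean costs (Rioux et al., 2024), costs of negative type (Houry et al., 2026) and arbitrary costs (Marks et al., 2026). Liang and Yang (2026) give another provably convergent GW solver. These methods use full gradients, which cost $O(N^4)$ for a general loss. Linear-time iterations are possible under low-rank restrictions (Scetbon et al., 2022). Li et al. (2023) sparsify the plan at random and bound $G$ under additional conditions, including convergence of the iterates.

*Subquadratic OT.* Building on Bhattacharya et al. (2023), Beretta and Rubinstein (2024) give query access to a nearly optimal assignment in subquadratic time, for any cost. We use their theorem as a black box. It does not produce an explicit plan, and obtaining one at the optimal cost is the main difficulty here. For points in $\ell_1$ or $\ell_2$, Beretta et al. (2025) reduce linear OT to closest-pair search. Theirs is the result nearest to our Theorem 3.

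## 4 GW optimization at the optimal cost

We separate the non-convex search from the task of writing down a plan. The search takes subquadratic time and returns a short description of the gradient at a nearly stationary plan. Finding an explicit plan with that gradient is then a convex feasibility problem.

### 4.1 Sifted Gromov Wasserstein (SiGroW)

Rescale the loss so that $B=1$, and set

$$\eta=\delta/112,\qquad M=\lceil8\eta^{-2}\log N\rceil .$$

A *sketch* $\hat Q$ of a distribution $Q$ on $\Omega$ is the empirical measure of $M$ independent draws from a law within total variation $\eta$ of $Q$. One entry of $L\hat Q$ can be computed in time $O(M)$. We use three subroutines, specified in Appendix A.1:

- $\mathrm{SubOT}(c)$ gives sampling access to a plan which is $\eta$-optimal for the cost $c$.
- $\mathrm{Round}(P)$ corrects the marginals of $P$.
- $\mathrm{Check}(P)$ either accepts $P$ or returns a test violated by $P$, in the sense defined below.

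Algorithm 1 is SaGroW run implicitly. It forms no $N\times N$ matrix: $T_s$ is stored as a mixture of samplers, and $g$ is stored through a sketch.

**Algorithm 1** SiGroW, implicit descent

1. Set $T_0=ab^{\mathsf T}$. For $s=0,1,\dots$, perform lines 2–6.
2. Draw a sketch $\hat T_s$ of $T_s$ and let $g=L\hat T_s$.
3. Let $V_s=\mathrm{SubOT}(g)$.
4. Draw fresh sketches $\hat T_s'$ of $T_s$ and $\hat V_s$ of $V_s$. Let $\lambda=\langle g,\hat T'_s\rangle$.
5. If $\lambda-\langle g,\hat V_s\rangle\le10\eta$, return $(g,\lambda)$.
6. Set $T_{s+1}=(1-\eta)T_s+\eta V_s$.

The pair $(g,\lambda)$ defines a family $W\subset[-1,1]^\Omega$ of *tests*, where scalars stand for constant matrices:

- the marginal tests $(i,k)\mapsto\mathbf 1\{i\in I\}-a(I)$ and $(i,k)\mapsto\mathbf 1\{k\in I\}-b(I)$, for $I\subset\{1,\dots,N\}$;
- the value test $g-\lambda$;
- the gradient tests $\pm(L_{\cdot f}-g_f)$, for $f\in\Omega$.

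A distribution $P$ *violates* $w$ if $\langle w,P\rangle>5\eta$. Algorithm 2 looks for an acceptable distribution on a sparse set $D$ of cells. When it fails, the average of the violated tests indicates which cells are missing from $D$.

**Algorithm 2** SiGroW, reconstruction

1. Let $R$ contain each cell independently with probability $N^{-1/2}$. Set $D=R\cup\{(i,k):a_i>N^{-1/2}\}$. Repeat lines 2–4 at most $\lfloor4/\eta\rfloor+1$ times.
2. For $t=1,\dots,M$, let $P_t$ be the distribution on $D$ proportional to $\exp(-\eta\sum_{t'<t}w_{t'})$. If $\mathrm{Check}(P_t)$ accepts, return $\mathrm{Round}(P_t)$. Otherwise let $w_t$ be the violated test it returns.
3. Let $\bar w=\frac1M\sum_tw_t$.
4. *(Sifting.)* For each $e\notin D$, draw independent unbiased estimates $X_1,X_2,\ldots\in[-1,1]$ of $\bar w_e$. Stop as soon as $\sum_{m\le n}(3\eta-X_m)\le0$. If this does not happen for any $n\in\{1,\dots,M\}$, add $e$ to $D$.

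Each estimate in line 4 takes constant time. We pick $t$ uniformly and evaluate $w_t$ at $e$, the constants $a(I)$, $b(I)$ and $g_f$ being stored with the tests. If $w_t$ is the value test, we replace $g_e$ by $L_{ef}$, where $f$ is a uniformly chosen draw of the sketch defining $g$.

The ingredients are classical. Line 2 is the multiplicative weights method for feasibility (Arora et al., 2012). Controlling the number of violated constraints by a random sample, here $R$, is the idea of Clarkson (1995). Line 4 is a sequential test of the kind used to search for biased coins (Wald, 1947; Chandrasekaran & Karp, 2014). What is new is the way they are combined with the implicit descent, and the accounting that gives the optimal cost.

### 4.2 Convergence analysis

**Theorem 1** *There is an absolute constant $C$ and, for every $\delta\in(0,1)$, a number $c(\delta)>0$ with the following property. For any weights $a,b$, any symmetric cost matrices and any loss with $L_{ef}\in[0,B]$, w.h.p. SiGroW returns an explicit plan $T^\circ\in\Pi$ such that*

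$$G(T^\circ)\le\delta B,\qquad\text{in time}\qquad C\,\frac{N^2}{\delta^2}+O_\delta\big(N^{2-c(\delta)}\big).$$

*Proof* See Appendix A.1. The main point is the following. Let $T$ be the last, implicit, iterate of Algorithm 1. A sifting pass costs $O(1/\eta)$ per cell on average, and it keeps a cell with probability at least $(3\eta-\bar w_e)/2$. As a consequence, it increases the mass $T(D)$ by $\Omega(\eta)$. This can happen only $O(1/\eta)$ times. □

The next theorem shows that the leading term cannot be improved. The algorithm knows the cost matrices and accesses the loss by evaluating it.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $\delta\le1/160$ and let $N\ge2$ satisfy $N\ge3\delta^{-2}\log N$. Consider a randomized algorithm which, for uniform weights, any two metrics on $N$ points and any loss with values in $[0,B]$, returns $T\in\Pi$ satisfying $G(T)\le\delta B$ with probability at least $2/3$. Then, in the worst case:*

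*(i) it evaluates the loss at least $c_0N^2/\delta^2$ times;*

*(ii) if it accesses the loss only through whole sampled matrices $L_{\cdot f}$, chosen adaptively in any way, it requests at least $c_0\delta^{-2}\log N$ of them.*

*Proof* See Appendix A.2. □

The optimal cost is therefore $\Theta(N^2/\delta^2)$, with absolute constants, for every $\delta\le1/160$ and all $N\ge N_0(\delta)$. Part (ii) applies to SaGroW, to its KL variant, and to any momentum or variance-reduced scheme built from whole sampled matrices. No sharper analysis of these methods can give Theorem 1.

### 4.3 Particular case: Lipschitz losses

The losses used in Theorem 2 are irregular. For a Lipschitz loss, sifting can be done without visiting every cell.

**Theorem 3** *In the setting of Theorem 1, suppose that the entries of $C^{\mathcal Y}$ lie in $[0,1]$, and that each function $\mathcal L(x,\cdot):[0,1]\to[0,B]$ is $B$-Lipschitz. Then w.h.p. a variant of SiGroW returns $T^\circ\in\Pi$ with $G(T^\circ)\le\delta B$ in time*

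$$O_\delta\Big(N^{\,2-c_1\delta^{1/3}/\log(2/\delta)}\Big),$$

*where $c_1>0$ is an absolute constant. The plan is given as a sparse matrix plus a matrix of rank at most one.*

*Proof* See Appendix A.3. □

This covers the losses $|x-y|^p$ on $[0,1]^2$ for $p\ge1$, with $B=p$. Nothing is assumed about the rank of the cost matrices or the dimension of the spaces. Table 1 gathers the bounds.

**Table 1** Cost of reaching $G\le\delta B$ for large $N$

| Method | Loss | Cost |
|---|---|---|
| SaGroW, through (1) | Bounded | $O(N^4\delta^{-4})$ |
| Variance-reduction benchmark (Sect. 3) | Bounded | $N^2\delta^{-3}\operatorname{polylog}N$ |
| Any method using whole sampled matrices | Bounded | $\Omega(N^2\delta^{-2}\log N)$ |
| **SiGroW** | Bounded | $O(N^2\delta^{-2})$ |
| Any method | Bounded | $\Omega(N^2\delta^{-2})$ |
| **SiGroW, Lipschitz variant** | Lipschitz | $N^{2-\tilde\Omega(\delta^{1/3})}$ |

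## 5 Conclusion

For an arbitrary bounded loss and large $N$, a GW plan with gap $\delta B$ costs $\Theta(N^2/\delta^2)$ operations. This cost comes from writing the plan down, since the non-convex search itself is subquadratic. For Lipschitz losses, both parts are subquadratic. The optimal cost when $N$ is only polynomial in $1/\delta$ remains open, as does the optimal exponent for Lipschitz losses.

## Appendix A: Proofs

### A.1: Detailed derivations for the convergence

#### Goal and context

We prove Theorem 1 with $B=1$. We may assume that $N$ is large in terms of $\delta$. The proof involves $O_\delta(\log N)$ events, each holding w.h.p. conditionally on the past, so they hold together w.h.p. We rely on two published results.

**Fact A** (Altschuler et al., 2017, Algorithm 2 and Lemma 7) *Let $P$ be a distribution on $\Omega$ with marginals $a',b'$. Scaling down its rows and columns and adding a matrix of rank at most one yields $\mathrm{Round}(P)\in\Pi$ with*
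$$d(P,\mathrm{Round}(P))\le2d(a,a')+2d(b,b').$$

In this factored form, rounding takes time $O(N+|\operatorname{supp}P|)$.

**Fact B** (Beretta & Rubinstein, 2024, Theorem 3, with $\alpha=1-\rho$ and $\beta=1$) *For every constant $\rho\in(0,1)$, there are $\zeta>0$ and an algorithm with the following guarantee. It has query access to positive costs on a complete bipartite graph with $n$ vertices per side. With high probability, it builds in time $O_\rho(n^{2-\zeta})$ an oracle for a matching of size at least $(1-\rho)n$, whose cost is at most the minimum cost of a perfect matching. Given a vertex, the oracle returns its partner, or reports that it has none, in time $O_\rho(n^{2-\zeta})$.*

For distributions $P,Q$ and $c\in[0,1]^\Omega$, we have $|\langle c,P-Q\rangle|\le d(P,Q)$. In particular, $\|LP-LQ\|_\infty\le d(P,Q)$. By Hoeffding's inequality and a union bound over the $N^2$ rows of $L$, a sketch therefore satisfies w.h.p.

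$$\|L\hat Q-LQ\|_\infty\le2\eta,\qquad|\langle c,\hat Q-Q\rangle|\le2\eta,\tag{2}$$

for any one $c\in[0,1]^\Omega$ fixed before the sketch is drawn.

#### Necessary intermediate results

**Lemma 1** (SubOT) *There is $\zeta=\zeta(\eta)>0$ such that the following holds. Given query access to $c\in[0,1]^\Omega$, one can w.h.p. build a sampler whose law is within total variation $\eta$ of a plan $V\in\Pi$ with $\langle c,V\rangle\le\mathrm{OT}(c)+\eta$. The construction and each draw take $O_\eta(N^{2-\zeta})$ operations and queries.*

*Proof* Let $\rho=\eta/6$ and $n=\lceil N/\rho\rceil$. Round $a,b$ to probability vectors $a',b'$ with entries in $\frac1n\mathbb Z$, changing each entry by at most $1/n$. Then $d(a,a')$ and $d(b,b')$ are at most $\rho/2$. By Fact A with target marginals $a',b'$, the optimal value $\mathrm{OT}'$ for these marginals is at most $\mathrm{OT}(c)+2\rho$.

Make $na'_i$ copies of row $i$ and $nb'_k$ copies of column $k$, and apply Fact B with costs $1+c$. The cheapest perfect matching costs $n(1+\mathrm{OT}')$. Hence the sum of $c$ over the oracle's matching is at most $n(\mathrm{OT}'+\rho)$.

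Complete this matching arbitrarily. This gives a plan $V'$ with marginals $a',b'$ and $\langle c,V'\rangle\le\mathrm{OT}(c)+4\rho$. The plan $V=\mathrm{Round}(V')$ is within $2\rho$ of $V'$, so its cost is at most $\mathrm{OT}(c)+6\rho$. Neither plan is computed.

To sample, query a uniform row copy and return the cell of its edge, or a fixed cell if it is unmatched. This law is within $\rho$ of $V'$, hence within $3\rho$ of $V$. □

**Lemma 2** *W.h.p., Algorithm 1 stops after at most $1+1/(2\eta^2)$ iterations, and its last iterate $T$ satisfies*

$$\langle w,T\rangle\le2\eta\quad\text{for all }w\in W,\qquad\lambda\le\mathrm{OT}(g)+17\eta.\tag{3}$$

*Proof* This is the usual Frank-Wolfe descent argument. The plan $T_s$ is a mixture of $ab^{\mathsf T},V_0,\dots,V_{s-1}$. The same mixture of samplers has a law within $\eta$ of $T_s$, so the sketches can be drawn.

If iteration $s$ does not stop, (2) gives $\langle g,T_s-V_s\rangle>6\eta$, and then $\langle LT_s,T_s-V_s\rangle>2\eta$. Since the entries of $L$ lie in $[0,1]$, we have $\langle L(V_s-T_s),V_s-T_s\rangle\le2$. Thus

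$$\mathcal E(T_{s+1})\le\mathcal E(T_s)-2\eta\langle LT_s,T_s-V_s\rangle+2\eta^2\le\mathcal E(T_s)-2\eta^2 .$$

As $\mathcal E\in[0,1]$ on $\Pi$, the bound on the number of iterations follows.

At the last iteration,
$$\lambda\le\langle g,\hat V_s\rangle+10\eta\le\langle g,V_s\rangle+12\eta\le\mathrm{OT}(g)+13\eta,$$
which implies the second part of (3). The marginal tests vanish on $T$. By (2), $\langle g,T\rangle-\lambda\le2\eta$. Finally, the symmetry of $L$ and (2) give $|\langle L_{\cdot f},T\rangle-g_f|=|(LT)_f-g_f|\le2\eta$. □

**Lemma 3** (Check) *Assume (3), and let $P$ be an explicit distribution on $D$. Using two calls to SubOT, three sketches and $O(M(|D|+N+M))$ further operations, one can either return a test violated by $P$ or accept $P$. W.h.p., acceptance implies $G(\mathrm{Round}(P))\le112\eta$.*

*Proof* Compute the marginals $a',b'$ of $P$. If $d(a',a)>5\eta$, return the row test with $I=\{i:a'_i>a_i\}$. Do the same for the columns. Then compute $\langle g,P\rangle$ and return the value test if it is violated.

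Next, draw a sketch $\hat P$ and let $h=L\hat P-g\in[-1,1]^\Omega$. For $\sigma=\pm1$, let $V_\sigma=\mathrm{SubOT}((1-\sigma h)/2)$ and draw a sketch $\hat V_\sigma$. For each cell $f$ of these two sketches, compute $(LP)_f-g_f$ exactly. If its absolute value exceeds $5\eta$, return the corresponding gradient test. If no test has been returned, accept.

Suppose that $P$ is accepted. By (2), $|h_f|\le7\eta$ on the support of $\hat V_\sigma$. Lemma 1 and (2) then give, for every $V\in\Pi$,

$$\sigma\langle h,V\rangle\le\sigma\langle h,V_\sigma\rangle+2\eta\le\sigma\langle h,\hat V_\sigma\rangle+6\eta\le13\eta .$$

Hence $\|LP-g\|_\Pi\le15\eta$. By Fact A, $T^\circ=\mathrm{Round}(P)$ is within $20\eta$ of $P$. Therefore

$$\|LT^\circ-g\|_\Pi\le35\eta,\qquad\langle g,T^\circ\rangle\le\lambda+25\eta\le\mathrm{OT}(g)+42\eta .$$

We conclude that $G(T^\circ)\le\langle g,T^\circ\rangle-\mathrm{OT}(g)+2\|LT^\circ-g\|_\Pi\le112\eta$. □

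For an average $\bar w$ of $M$ tests, let $A(\bar w)=\{e:\bar w_e<4\eta\}$. Note that $W$ is fixed before $R$ is drawn, and that $|W|\le2^{N+1}+2N^2+1\le\exp(N)$.

**Lemma 4** *Let $W\subset[-1,1]^\Omega$ be any family of at most $\exp(N)$ tests, fixed before $R$. W.h.p., each time line 3 of Algorithm 2 is reached,*

$$A(\bar w)\cap D=\emptyset,\qquad|A(\bar w)|\le K:=2MN^{3/2}.$$

*Proof* Let $Z_t=\sum_{e\in D}\exp(-\eta\sum_{t'<t}w_{t'}(e))$, so that $Z_1\le N^2$. Hoeffding's lemma gives

$$\log(Z_{t+1}/Z_t)\le-\eta\langle w_t,P_t\rangle+\eta^2/2\le-\tfrac92\eta^2 .$$

For $e\in D$, we obtain $-\eta M\bar w_e\le\log Z_{M+1}\le2\log N-\frac92\eta^2M$. By the choice of $M$, this implies $\bar w_e\ge4\eta$.

There are at most $\exp(NM)$ averages of $M$ tests. For a fixed average with $|A(\bar w)|>K$, the probability that $R$ misses $A(\bar w)$ is at most $\exp(-KN^{-1/2})=\exp(-2NM)$. Thus, with probability at least $1-\exp(-NM)$, every average whose set $A(\bar w)$ misses $R$ has $|A(\bar w)|\le K$. This applies to the averages produced by the algorithm, since $R\subset D$. □

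The last lemma is standard. Its first part follows Garsia's proof of the maximal ergodic inequality.

**Lemma 5** *Let $Y_1,Y_2,\ldots\in[-2,2]$ be i.i.d. with mean $\mu$, and let $\tau=\inf\{n\ge1:Y_1+\dots+Y_n\le0\}$. Then:*

*(i) $\mathbb P(\tau>M)\ge\mu/2$;*

*(ii) if $\mu\le-\eta$, then $\mathbb E\min(\tau,M)\le2/\eta$ and $\mathbb P(\tau>M)\le1/N$.*

*Proof* (i) Let $m_n=\min_{1\le j\le n}(Y_1+\dots+Y_j)$, and write $x^+,x^-$ for positive and negative parts. We have $m_M=Y_1-(m'_{M-1})^-$, where $m'_{M-1}$ is built from $Y_2,\dots,Y_M$ and has the law of $m_{M-1}$. Since $m_M\le m_{M-1}$,

$$\mathbb E\,m_M^+=\mu+\mathbb E\,m_M^--\mathbb E\,m_{M-1}^-\ge\mu .$$

On the other hand, $m_M\le Y_1\le2$, so $m_M^+\le2\cdot\mathbf 1\{\tau>M\}$.

(ii) At time $\min(\tau,M)$, the sum is at least $-2$. Wald's identity gives $\eta\,\mathbb E\min(\tau,M)\le2$. By Hoeffding's inequality,
$$\mathbb P(\tau>M)\le\mathbb P(Y_1+\dots+Y_M>0)\le\exp(-M\eta^2/8)\le1/N.\qquad\square$$

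#### Proof of the theorem

Let $T$ be the plan of Lemma 2. Consider a sifting pass and condition on the past. The walks of different cells are independent. The walk of $e$ has increments in $[-2,2]$, with mean $\mu_e=3\eta-\bar w_e$.

*Progress of a pass.* By Lemma 4, $\mu_e<0$ on $D$. Together with (3), this gives

$$\sum_{e\notin D}T_e\mu_e\ge\sum_{e\in\Omega}T_e\mu_e=3\eta-\langle\bar w,T\rangle\ge\eta.\tag{4}$$

By Lemma 5(i), the expected increase of $T(D)$ is at least $\eta/2$. For $e=(i,k)\notin D$, we have $T_e\le a_i\le N^{-1/2}$, so $\sum_{e\notin D}T_e^2\le N^{-1/2}$. By Hoeffding's inequality, the increase is at least $\eta/4$, except with probability $\exp(-\eta^2\sqrt N/8)$.

Since $T(D)\le1$, w.h.p. there are at most $4/\eta$ passes. Hence Check accepts within the allowed number of rounds. By Lemma 3, the output has gap at most $112\eta=\delta$.

*Cost of a pass.* The cells of $A(\bar w)$ use at most $KM$ steps in total. Every other cell has $\mu_e\le-\eta$, so its walk has expected length at most $2/\eta$ by Lemma 5(ii). These lengths are independent and bounded by $M$. By Hoeffding's inequality, their sum is at most $3N^2/\eta$ w.h.p. All passes together thus take time

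$$O(N^2/\eta^2)+O_\eta(N^{3/2}\log^2N),$$

where the first constant is absolute.

*Remaining costs.* Initially, $|D|=O(N^{3/2})$ w.h.p. A pass adds at most $K$ cells of $A(\bar w)$. By Lemma 5(ii), it adds at most $N$ other cells in expectation, hence at most $N^{3/2}$ w.h.p. So $|D|=O_\eta(N^{3/2}\log N)$ throughout.

There are $O_\eta(\log N)$ weight updates, sketches, and calls to Check or SubOT. Each cost query made by SubOT takes time $O(M)$. By Lemmas 1 and 3, all this work takes time $O_\delta(N^{2-c(\delta)})$ for some $c(\delta)>0$. Writing $T^\circ$ as a dense matrix takes $O(N^2)$ more operations. □

### A.2: The lower bound

We prove Theorem 2 with $B=1$, by the change-of-measure method used for bandits (Auer et al., 2002). Let $\kappa=20\delta\le1/8$. The hypotheses imply $N>2^{16}$ and $1/N\le\delta$.

#### A random instance

Let $C^{\mathcal X}=C^{\mathcal Y}$ have a zero diagonal and give distinct values in $[1,2]$ to distinct unordered pairs. This is a metric. A *rectangle* is a set $r=\{i,j\}\times\{k,l\}$ with $i\ne j$ and $k\ne l$. We may choose the value $Z_r=\mathcal L(C^{\mathcal X}_{ij},C^{\mathcal Y}_{kl})$ freely for each rectangle. Set $\mathcal L=1/2$ at all other arguments.

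Draw a uniformly random map $\varphi$ from $\{1,\dots,N\}$ to itself, and let $\Phi_{ik}=\mathbf 1\{\varphi(i)=k\}$. Given $\varphi$, let the $Z_r$ be independent Bernoulli variables with means

$$\tfrac12-\kappa\sum_{e\in r}\Phi_e\in[\tfrac14,\tfrac12].$$

#### Stationary plans reveal the planted cells

Let $\bar L=\mathbb E[L\mid\varphi]$. For $T,V\in\Pi$, uniformity of the marginals gives

$$\sum_{i,j,k,l}T_{ik}V_{jl}(\Phi_{ik}+\Phi_{jl}+\Phi_{il}+\Phi_{jk})=\langle\Phi,T+V\rangle+2/N .$$

The terms with $i=j$ or $k=l$ contribute at most $8/N$. Hence $\langle\bar LT,V\rangle$ is within $8\kappa/N\le\delta$ of $\frac12-\kappa\langle\Phi,T+V\rangle$.

Suppose that $T,V$ are vertices of $\Pi$, that is, permutation matrices divided by $N$. In $\langle LT,V\rangle$, each $Z_r$ has weight at most $2/N^2$, and the weights sum to at most 1. Hoeffding's inequality gives

$$\mathbb P\big(|\langle(L-\bar L)T,V\rangle|>\delta\big)\le2\exp(-\delta^2N^2)\le2N^{-3N}.$$

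Take a union bound over pairs of vertices and use bilinearity. With probability at least $1-2N^{-N}$, all $T,V\in\Pi$ satisfy

$$G(T)\ge\langle LT,T-V\rangle\ge\kappa\langle\Phi,V-T\rangle-4\delta .$$

The image of $\varphi$ has expected size at least $0.63N$. By McDiarmid's inequality, its size is at least $N/2$, except with probability $\exp(-N/30)$. In that case, some $V\in\Pi$ has $\langle\Phi,V\rangle\ge1/2$.

These two events hold together with probability more than $5/6$. On them, $G(T)\le\delta$ forces $\langle\Phi,T\rangle\ge\frac12-5\delta/\kappa=\frac14$. The output of the algorithm therefore satisfies

$$\mathbb E\langle\Phi,T\rangle\ge\big(\tfrac23-\tfrac16\big)\cdot\tfrac14=\tfrac18.\tag{5}$$

#### Proof of the theorem

Fix a row $i$. Let $\mathbb P_k$ be the law of the experiment given $\varphi(i)=k$. Let $\mathbb P_0$ be its law when row $i$ of $\Phi$ is replaced by zeros. We include the other values of $\varphi$ and the algorithm's random seed in the transcript.

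The two laws differ only on rectangles containing $(i,k)$. The first observation of such a rectangle contributes at most $\kappa^2/(\frac14\cdot\frac34)\le6\kappa^2$ to the KL divergence, in either direction. Repeated observations contribute nothing.

*(i)* Suppose that at most $Q$ evaluations are made. Let $Q_i$ count the queried rectangles meeting row $i$, so that $\sum_iQ_i\le2Q$. Fix $q>0$ and abort the run just before $Q_i$ would exceed $q$.

Let $U_k=NT_{ik}$ if the run is not aborted, and $U_k=0$ otherwise. Then $U_k\ge0$ and $\sum_kU_k\le1$. Let $Q_{ik}$ count the rectangles containing $(i,k)$ that are queried in this truncated run, so that $\sum_kQ_{ik}\le2q$.

For truncated transcripts, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le6\kappa^2\,\mathbb E_0Q_{ik}$. The inequalities of Pinsker and Jensen yield

$$\frac1N\sum_k\mathbb E_kU_k\le\frac1N+\kappa\sqrt{6q/N}.$$

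In the full run, at most $2Q/q$ rows have $Q_i>q$. Averaging over $i$,

$$\mathbb E\langle\Phi,T\rangle\le\frac1N+\kappa\sqrt{6q/N}+\frac{2Q}{qN}.$$

Take $q=N/(6\cdot32^2\kappa^2)$. The first two terms then sum to at most $1/16$, so (5) gives $Q\ge qN/32=\Omega(N^2/\delta^2)$.

*(ii)* Suppose that at most $Q$ matrices are requested. The matrix $L_{\cdot(j,l)}$ reveals the rectangles containing $(j,l)$. If $j\ne i$ and $l\ne k$, exactly one of them contains $(i,k)$.

Let $U_k=NT_{ik}$ if no request has $j=i$ or $l=k$, and $U_k=0$ otherwise. Again $\sum_kU_k\le1$. The variable $U_k$ is determined by the run aborted just before the first such request is answered. For this run, $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le6\kappa^2Q$.

Put $p=\frac1N\sum_k\mathbb E_kU_k$ and $p_0=\frac1N\sum_k\mathbb E_0U_k\le1/N$. By data processing and joint convexity, the divergence between Bernoulli laws with means $p$ and $p_0$ is at most $6\kappa^2Q$. It is also at least $p\log N-\log2$.

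The requested rows and columns carry mass at most $2Q/N\le\delta^2Q/\log N$ under $T$. Averaging over $i$ and using (5),

$$\frac18\le\frac{(6\kappa^2+\delta^2)Q+\log2}{\log N}.$$

Since $\log2/\log N\le1/16$, we get $Q=\Omega(\delta^{-2}\log N)$. □

### A.3: Lipschitz losses

We prove Theorem 3 with $B=1$. Apart from sifting and SubOT, SiGroW takes time $O_\delta(N^{3/2}\operatorname{polylog}N)$, provided that $R$ is generated by geometric jumps and the output is kept in factored form. We replace these two operations using the following result.

**Fact C** (Alman et al., 2016, Theorem 1.5) *Fix a small $\varepsilon>0$. Given $n$ red and $n$ blue points in $\{0,\dots,U-1\}^m$, a randomized algorithm finds a $(1+\varepsilon)$-approximate Euclidean nearest blue neighbor of every red point in time*
$$\big(mn+n^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}\big)\operatorname{polylog}(nU).$$

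#### Tests as inner products

Every average of $M$ tests has the form

$$\bar w_{ik}=\sum_r\beta_r\,\mathcal L(C^{\mathcal X}_{ij_r},C^{\mathcal Y}_{kl_r})+u_i+v_k,\tag{6}$$

with $O_\eta(\log N)$ terms, $\sum_r|\beta_r|\le1$ and $|u_i|,|v_k|\le1$. Let $q=\lceil4/\eta\rceil$, and define

$$\xi(x)=\Big(\mathcal L(x,0),\ \big(\sqrt q\,[\mathcal L(x,\tfrac tq)-\mathcal L(x,\tfrac{t-1}q)]\big)_{t=1}^q\Big),\qquad\psi(y)=\Big(1,\ \big(q^{-1/2}\mathbf 1\{\tfrac tq\le y\}\big)_{t=1}^q\Big).$$

Both vectors have squared norm at most 2. Their inner product is $\mathcal L(x,\lfloor qy\rfloor/q)$, which is within $\eta/4$ of $\mathcal L(x,y)$. Set

$$x_i=\Big(\big(\operatorname{sign}(\beta_r)|\beta_r|^{1/2}\xi(C^{\mathcal X}_{ij_r})\big)_r,\ u_i,\ 1\Big),\qquad y_k=\Big(\big(|\beta_r|^{1/2}\psi(C^{\mathcal Y}_{kl_r})\big)_r,\ 1,\ v_k\Big).$$

These vectors have dimension $O_\eta(\log N)$ and norm at most 2, and $|\langle x_i,y_k\rangle-\bar w_{ik}|\le\eta/4$. Add one coordinate used only by the $x_i$ and one used only by the $y_k$, so that all norms equal 2. Then

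$$\|x_i+y_k\|^2=8+2\langle x_i,y_k\rangle\le16.$$

Consider a block of $n$ rows and $n$ columns, and let $\varepsilon=\eta/100$. A $(1+\varepsilon)$-approximate closest pair between the points $x_i$ and $-y_k$ minimizes $\langle x_i,y_k\rangle$ on the block up to $24\varepsilon<\eta/4$. It thus minimizes $\bar w$ up to less than $3\eta/4$.

Rounding to a grid of size $U$ polynomial in the dimension and in $1/\eta$ keeps this error below $\eta$. We apply Fact C $O(\log N)$ times and keep the best returned cell. Its value is less than $\eta$ above the minimum of $\bar w$ on the block, except with probability $N^{-3}$.

#### Sifting by blocks

We follow the detect-then-list scheme of Valiant (2015). Partition $\Omega$ into blocks of side at most $n=\lceil N^{1/8}\rceil$, and find an approximate minimizer $e$ of $\bar w$ in each block. If $\bar w_e<4\eta$, inspect the whole block and add to $D$ all its cells with $\bar w\le3\eta$.

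W.h.p., this adds exactly the cells of $\Omega$ with $\bar w\le3\eta$. There are at most $K$ of them by Lemma 4. Since $\mu_e\le2$, inequality (4) shows that $T(D)$ increases by at least $\eta/2$. The bounds on the number of rounds and on $|D|$ therefore remain valid.

Every inspected block meets $A(\bar w)$, so at most $K$ blocks are inspected. Up to factors polylogarithmic in $N$, a pass takes time

$$O_\eta\Big((N/n)^2\,n^{2-\Omega(\eta^{1/3}/\log(1/\eta))}+Kn^2\Big)=O_\eta\Big(N^{2-\Omega(\eta^{1/3}/\log(1/\eta))}\Big).\tag{7}$$

#### Replacing SubOT

The costs passed to SubOT are $c=L\hat T_s$ and $c=(1\pm(L\hat P-g))/2$. Let $\eta'=\eta/25$. For $\lambda'=0,\eta',2\eta',\ldots$ in $[0,1]$, run Algorithm 2 with accuracy $\eta'$, a fresh set $R$ and sifting by blocks. Use only the marginal tests and the test $c-\lambda'$, and stop at the first run that accepts.

These tests are checked directly, without SubOT, and their averages have the form (6). Lemma 4 applies to every run, and the number of rounds is capped. Hence the time bound (7) holds whether or not a run accepts.

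Let $\lambda'$ be the largest grid value not exceeding $\mathrm{OT}(c)$. An optimal plan for $c$ then gives every test a value at most $2\eta'$. Inequality (4) holds for this plan, with $\eta'$ in place of $\eta$, so this run accepts w.h.p.

The first accepted distribution $P$ therefore satisfies $\langle c,P\rangle\le\mathrm{OT}(c)+5\eta'$. By Fact A, $V=\mathrm{Round}(P)$ satisfies $d(P,V)\le20\eta'\le\eta$ and $\langle c,V\rangle\le\mathrm{OT}(c)+\eta$. Sampling from the explicit distribution $P$ thus provides the guarantee of Lemma 1.

With these two replacements, the proof of correctness in Appendix A.1 applies. They are called $O_\delta(\log N)$ times, and the logarithmic factors are absorbed by decreasing the constant in the exponent of (7). □

## References

Alman, J., Chan, T. M., & Williams, R. (2016). Polynomial representations of threshold functions and algorithmic applications. In *FOCS*. arXiv:1608.04355.

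Altschuler, J., Weed, J., & Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NeurIPS*.

Arora, S., Hazan, E., & Kale, S. (2012). The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing, 8*, 121–164.

Asi, H., Feldman, V., Koren, T., & Talwar, K. (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *ICML*.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing, 32*(1), 48–77.

Beretta, L., Cohen-Addad, V., Jayaram, R., & Waingarten, E. (2025). Approximating high-dimensional Earth Mover's distance as fast as closest pair. arXiv:2508.06774.

Beretta, L., & Rubinstein, A. (2024). Approximate Earth Mover's distance in truly-subquadratic time. In *STOC*. arXiv:2310.19514.

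Bhattacharya, S., Kiss, P., & Saranurak, T. (2023). Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. In *FOCS*.

Chandrasekaran, K., & Karp, R. (2014). Finding a most biased coin with fewest flips. In *COLT*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM, 42*(2), 488–499.

Erez, L., Cohen, A., Koren, T., Mansour, Y., & Moran, S. (2024). Fast rates for bandit PAC multiclass classification. arXiv:2406.12406.

Houry, G., Feydy, J., & Vialard, F.-X. (2026). Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658.

Kerdoncuff, T., Emonet, R., & Sebban, M. (2021). Sampled Gromov Wasserstein. *Machine Learning, 110*, 2151–2186.

Li, M., Yu, J., Xu, H., & Meng, C. (2023). Efficient approximation of Gromov-Wasserstein distance using importance sparsification. *Journal of Computational and Graphical Statistics*. arXiv:2205.13573.

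Liang, L., & Yang, L. (2026). A provably convergent and practical algorithm for Gromov–Wasserstein optimal transport. arXiv:2605.04175.

Marks, J., Rioux, G., & Passeggeri, R. (2026). Averaged mirror descent and dual gradient methods: Convergent algorithms for entropic Gromov–Wasserstein problems. arXiv:2609.31848.

Mémoli, F. (2011). Gromov-Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics, 11*(4), 417–487.

Peyré, G., Cuturi, M., & Solomon, J. (2016). Gromov-Wasserstein averaging of kernel and distance matrices. In *ICML*.

Reddi, S. J., Sra, S., Póczos, B., & Smola, A. (2016). Stochastic Frank-Wolfe methods for nonconvex optimization. In *Allerton*.

Rioux, G., Goldfeld, Z., & Kato, K. (2024). Entropic Gromov-Wasserstein distances: Stability and algorithms. *Journal of Machine Learning Research, 25*.

Scetbon, M., Peyré, G., & Cuturi, M. (2022). Linear-time Gromov Wasserstein distances using low rank couplings and costs. In *ICML*.

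Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM, 62*(2).

Wald, A. (1947). *Sequential analysis*. Wiley.

Yurtsever, A., Sra, S., & Cevher, V. (2019). Conditional gradient methods via stochastic path-integrated differential estimator. In *ICML*.

Zhang, M., Shen, Z., Mokhtari, A., Hassani, H., & Karbasi, A. (2020). One sample stochastic Frank-Wolfe. In *AISTATS*.
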